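# The Price of Fast Knowledge Transfer Between Artificial Intelligence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many linear functionals does a "student" AI system need to correct $k$ errors without disturbing $M$ correct responses? How many more are needed if they must be found quickly? We answer both questions, with sharp constants, for Gaussian data in $\mathbb R^n$ when $k/n=(M/n)^{\tau+o(1)}$, $0<\tau<1$. The least possible number of functionals is asymptotically $2k\ln(M/n)/(na)$, where $a>1$ solves $1+\ln a=(1-\tau)a$. A one-pass clustering algorithm attains the same expression with $a=\int_0^1(1-\sqrt{\tau q})^{-2}dq$. No online method and no stable method can improve this second constant, whatever its computing power. The two constants differ for every $\tau$, and their ratio is unbounded as $\tau\to1$.

## 1. Introduction

Tyukin, Gorban, Sofeikov and Romanenko [1] proposed to transfer knowledge to a legacy AI system without retraining it. In their first algorithm, the errors found by a "teacher" are split into clusters, and each cluster is cut off from the correct responses by one linear functional. Their separation theorems, which extend [2], show that small clusters can be cut off and indicate that correlated clusters may be larger. The number of clusters, which is the cost of the transfer, is left for the user to choose.

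For one Gaussian cluster fixed in advance, the largest separable size is known: it is asymptotically $n/(2\ln(M/n))$ [3, 4]. Once the clusters may be chosen, the problem becomes one of polyhedral separability, which is NP-hard in the worst case [5]. We solve its Gaussian version when errors are rare, $k/n=(M/n)^{\tau+o(1)}$. Optimal clustering reduces the cost by the factor $a_{\rm opt}>1$, and the best fast clustering by the factor $a_{\rm fast}$, where

$$
\frac{1+\ln a_{\rm opt}}{a_{\rm opt}}=1-\tau,\qquad
a_{\rm fast}=\int_0^1\frac{dq}{(1-\sqrt{\tau q})^2}.
\tag{1}
$$

Here "fast" means online or stable under resampling, as defined in Section 3.1. We make no claim about all polynomial-time algorithms.

The closest earlier work concerns a single direction or a single submatrix. Montanari, Zhong and Zhou [6] found a gap between the existence threshold and a linear programming threshold for the negative perceptron. Montanari and Zhou [7] described, by stochastic control, projections of a Gaussian sample that iterative algorithms reach at fixed $k/n$. A corresponding theory for Lipschitz algorithms has been announced by Huang, Sellke and Sun. For large submatrices, a greedy threshold was found in [8] and proved optimal among online algorithms in [9].

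Our algorithm builds its directions from orthogonal increments, as in [7, 10]. Our lower bound for stable methods follows the overlap gap approach [11], and in particular the branching idea of Huang and Sellke [12]. That idea is normally applied to algorithms with concentrated overlaps. Lemma 3 shows that stability alone suffices when the number of resampled blocks grows slowly. Its proof uses Gaussian side information, in the manner of [13, 14].

Section 2 determines the optimal cost. Section 3 gives the algorithm and the matching lower bounds. Section 4 compares the two constants, and Section 5 concludes.

## 2. Mathematical background

Let
$$
\mathcal M=\{x_1,\dots,x_M\},\qquad \mathcal Y=\{y_1,\dots,y_k\}
$$
be independent i.i.d. samples from the standard Gaussian distribution $\gamma$ in $\mathbb R^n$. They model whitened correct responses and errors. A set is *separable* if it lies in a closed half-space containing no point of $\mathcal M$. Let $p_*$ be the least number of separable sets covering $\mathcal Y$.

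Throughout, $n\to\infty$ and
$$
L:=\ln\frac Mn\to\infty,\qquad L=n^{o(1)},\qquad \frac{\ln(k/n)}{L}\to\tau\in(0,1).
\tag{2}
$$
This allows samples of polynomial size as well as arbitrarily slow growth of $M/n$. Put
$$
t=\sqrt{2L},\qquad \beta=\sqrt\tau,\qquad s_*=\frac n{t^2},\qquad p_0=\frac{k}{s_*}=\frac{2kL}{n}.
$$

"W.h.p." means with probability tending to one. *Overwhelming* probability means at least $1-\exp(-n^{1-o(1)})$; it survives a union bound over $k^{O(1)}$ events. Constants $c,C>0$ may depend on fixed parameters. We write $Y_B$ for the matrix whose rows are the vectors of a set $B$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Standard Gaussian concentration, singular value, $\chi^2$ and binomial estimates are used without comment.

**Lemma 1.** *Fix $K$, and let $\mathcal P$ be an i.i.d. sample from $\gamma$ of size $O(k)$. With probability at least $1-e^{-n}$, for all $B\subset\mathcal P$ and all $n\times K$ matrices $V$ with $\|V\|\le1$,*
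$$
\|Y_BV\|_F\le(\sqrt K+3)\sqrt n+(\beta+o(1))\,t\sqrt{|B|}.
\tag{3}
$$
*In particular, for each fixed $x>\beta$ and all unit vectors $v$,*
$$
\#\{y\in\mathcal P:\langle v,y\rangle\ge xt\}\le\frac{17s_*}{(x-\beta)^2}.
\tag{4}
$$

*Proof of Lemma 1.* For $|B|=j$, the supremum over $V$ is a 1-Lipschitz function of $Y_B$ with mean at most $\sqrt K(\sqrt n+\sqrt j)$. The probability that it exceeds its mean by $\sqrt{2j\ln(e|\mathcal P|/j)}+2\sqrt n$ for some $B$ of size $j$ is at most $e^{-2n}$. Sum over $j$. Considering $j\ge n/L^2$ and $j<n/L^2$ separately gives $j\ln(e|\mathcal P|/j)\le(\tau+o(1))Lj+o(n)$, and (3) follows. For (4), apply (3) with $K=1$ to the set being counted. $\square$

The next lemma says that separability is decided at distance $t$ from the origin. Statements of this kind appear in [3, 4, 6]. We prove the form we need.

**Lemma 2.**

*(a) W.h.p. every closed half-space disjoint from $\mathcal M$ has the form $\{\langle\theta,x\rangle\ge c\}$ with $|\theta|=1$ and $c\ge t_-:=\sqrt{2L-4\ln L}$.*

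*(b) Fix $\varepsilon\in(0,1]$ and let $1/L\le\rho\le\varepsilon/2$. Let a unit vector $u$ and a set $S$ of at most $n/3$ vectors be independent of $\mathcal M$. With probability at least $1-e^{-c\rho^2n}$ there is $v\perp S$ with $|v|\le\rho$ and $\langle u+v,x\rangle<(1+\varepsilon)t$ on $\mathcal M$. If also $\langle u,y\rangle\ge(1+\varepsilon)t$ on $S$, then $S$ is separable.*

*(c) For some $c_0>0$, w.h.p. every subset of $\mathcal Y$ of size at most $s_0=\lfloor c_0s_*\rfloor$ is separable.*

*Proof of Lemma 2.* (a) By the $\varepsilon$-net theorem [15], $\mathcal M$ misses some half-space of measure at least $\eta\ge8/M$ with probability at most $2(2eM/(n+1))^{n+1}2^{-\eta M/2}$. A half-space with threshold $t_-$ has $\eta M\ge cnL^{3/2}$, so this bound tends to zero.

(b) Let $F=(S\cup\{u\})^\perp$ and $g_j=\langle u,x_j\rangle-(1+\varepsilon)t$. Let the columns of $G$ be the projections of the $x_j$ on $F$. Then $G$ is a standard Gaussian matrix independent of $g$. Gordon's inequality [16] states that, for a compact set of unit vectors $\nu$ and a continuous function $\psi$,
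$$
\mathbb P\big(\min_\nu[\,|G\nu|+\psi(\nu)]\le0\big)\le2\,\mathbb P\big(|h'|+\min_\nu[\psi(\nu)-\langle h,\nu\rangle]\le0\big),
$$
where $h'\in F$ and $h\in\mathbb R^M$ are independent standard Gaussian vectors. Use the unit vectors $\nu\ge0$ and $\psi(\nu)=-\langle g,\nu\rangle/\rho$. The event on the right implies $\rho|h'|\le|(g+\rho h)_+|$. But
$$
\mathbb E|(g+\rho h)_+|^2\le2Me^{-(1+\varepsilon/2)^2L}=o(\rho^2n).
$$
By concentration, that event has probability at most $e^{-c\rho^2n}$. So, with the stated probability, $\langle g,\nu\rangle<\rho|G\nu|$ for every probability vector $\nu$. The minimax theorem gives $v\in F$ with $|v|\le\rho$ and $g_j+\langle v,x_j\rangle<0$ for all $j$.

(c) The mean of $s$ Gaussian points is independent of their differences. Hence the squared distance from the origin to their affine hull is distributed as $\chi^2_{n-s+1}/s$. For $s=s_0$ and $c_0\le1/8$, the distance exceeds $2t$ with probability $1-e^{-cn}$. By (b), a given set of this size is separable with probability $1-e^{-cn}$, where $c$ is absolute. There are at most $e^{c_0n/2}$ such sets, so a small $c_0$ suffices. $\square$

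**Theorem 1.** *Under (2), $p_*/p_0\to1/a_{\rm opt}$ in probability.*

*Proof of Theorem 1.* The function $(a-1-\ln a)/a$ increases from $0$ to $1$ on $(1,\infty)$ and equals $\tau$ at $a_{\rm opt}$.

*Lower bound.* Fix $a>a_{\rm opt}$ and put $s=\lceil as_*\rceil$. By Lemma 2(a), the mean of a separable set has norm at least $t_-$. Some $s$-subset of $\mathcal Y$ has such a mean with probability at most
$$
\binom ks\,\mathbb P(\chi_n^2\ge st_-^2)\le\exp\Big(\frac n2\big[\tau a-(a-1-\ln a)+o(1)\big]\Big)\to0.
$$
Thus $p_*\ge k/s$ w.h.p.

*Upper bound.* We show that a large separable cluster can be planted at negligible cost, and then remove such clusters one at a time.

Fix $1<a<a_{\rm opt}$. Choose $\kappa>a-1$ and $\eta>0$ with $\kappa-\ln(1+\kappa)+\eta\kappa<\tau a$, and put $s=\lfloor as_*\rfloor$. Let $P$ be the law of $s$ standard Gaussian points shifted by a common independent vector with law $N(0,(\kappa/s)I)$. The squared distance from the origin to their affine hull is distributed as $(1+\kappa)\chi^2_{n-s+1}/s$. Since $1+\kappa>a$, the points are separable w.h.p. by Lemma 2(b).

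Any $j$ of these points have a density $\varphi_j$ with respect to $\gamma^j$. Writing $x=\kappa j/s$, we have
$$
\ln\varphi_j=\tfrac12\big(xX-n\ln(1+x)\big),\qquad X=\frac{|y_1+\dots+y_j|^2}{j(1+x)},
$$
and $X\sim\chi_n^2$ under $P$. Let $E$ be the event that $X\le(1+\eta)n$ for every nonempty subset of the $s$ points. Then $P(E)\ge1-2^se^{-cn}$. The function $x-\ln(1+x)$ is convex and vanishes at zero. Hence, for some fixed $\tau_1<\tau$, every subset of size $j$ satisfies $\varphi_j\le e^{\tau_1Lj}$ on $E$.

Let $k/L\le m\le k$. Let $Q$ be the law of $m$ points of which $s$, in uniformly random positions, have law $P(\cdot\mid E)$, while the others are independent standard Gaussians. Put $\lambda=s^2/m$. We claim that, uniformly in $m$,
$$
\mathrm{KL}(Q\,\|\,\gamma^m)=o(\lambda).
\tag{5}
$$

Let $J$ be the overlap of two independent choices of positions. Then $\mathbb E\binom Jj\le\lambda^j/j!$. The $j$-point density of $P(\cdot\mid E)$ is at most $\varphi_j1\{\varphi_j\le e^{\tau_1Lj}\}/P(E)$. Therefore
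$$
\int\Big(\frac{dQ}{d\gamma^m}\Big)^2d\gamma^m\le P(E)^{-2}\sum_j\mathbb P(J=j)\min\Big\{\int\varphi_j^2\,d\gamma^j,\ e^{\tau_1Lj}\Big\}.
$$
For $j\le s/L^2$ we have $\int\varphi_j^2d\gamma^j=(1-x^2)^{-n/2}\le e^{Cj/L}$. These terms sum to at most $\exp(\lambda(e^{C/L}-1))=e^{o(\lambda)}$. For larger $j$,
$$
\mathbb P(J=j)\le(eL^2s/m)^j\le e^{-(\tau-o(1))Lj},
$$
so the remaining terms sum to at most $e^{-cn/L^2}$. Since $\lambda\ge1/k=\exp(-n^{o(1)})$, taking logarithms and applying Jensen's inequality proves (5).

For a finite sample, define
$$
W=\min\Big(\text{number of sets}+\frac{\text{number of uncovered points}}{s_0}\Big),
$$
where the minimum is over families of separable subsets. With $\mathcal M$ fixed, replacing one point changes $W$ by at most $1/s_0$. Marton's transportation inequality [17, Ch. 8] then gives
$$
\mathbb E_{\gamma^m}W-\mathbb E_QW\le s_0^{-1}\sqrt{m\,\mathrm{KL}(Q\|\gamma^m)/2}=o(1).
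$$
Under $Q$ the planted points cost $1$ if they are separable and $s/s_0=O(1)$ otherwise. The remaining points are exactly i.i.d. Gaussian. Averaging over $\mathcal M$ yields
$$
\mathbb E_{\gamma^m}W\le\mathbb E_{\gamma^{m-s}}W+1+o(1).
$$
Iterate until fewer than $k/L$ points remain; these cost $o(p_0)$. Letting $a\uparrow a_{\rm opt}$, we obtain $\mathbb EW(\mathcal Y)\le(1+o(1))p_0/a_{\rm opt}$.

By Lemma 2(c) and the lower bound, w.h.p. $W+1\ge p_*\ge(1-o(1))p_0/a_{\rm opt}$. Together with the bound on $\mathbb EW$, this forces both $W/p_0$ and $p_*/p_0$ to converge to $1/a_{\rm opt}$. $\square$

## 3. AI Knowledge Transfer Framework

### 3.1. General setup

A *unit* is a closed half-space. A transfer method *succeeds* if its units cover $\mathcal Y$ and avoid $\mathcal M$. Methods may use unlimited computation and a variable $\omega$, independent of $\mathcal Y$, which contains $\mathcal M$ and a random seed. Each error may also carry its own independent random mark, which is treated as part of that error.

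A method is *online* if it assigns each error irrevocably to a cluster before seeing the next one. One unit per cluster may be computed at the end.

Stable methods may inspect all the data, but must not react abruptly to small changes. Let $\theta=\theta(\mathcal Y,\omega)$ be a unit vector. Partition the indices of the errors into $T$ blocks, and let $\mathcal F_j$ be generated by $\omega$ and the first $j$ blocks. Let $\theta^{(j)}$ be the output after block $j$ is replaced by an independent copy. We call $\theta$ a *stable rule* if
$$
\sum_{j=1}^T\mathbb P\big(|\theta-\theta^{(j)}|>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0,
\tag{6}
$$
and at least one of the following holds:

* **(S1)** $T\le\sqrt{\ln n}$;
* **(S2)** $\max_j\|\operatorname{Cov}(\theta\mid\mathcal F_j)\|\to0$ in probability.

Condition (S2) is a form of the overlap concentration used in [12]. Under (S1) no concentration is assumed.

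A method is *stable* if it returns a prescribed number $p$ of units, and the normal of a uniformly chosen one is a stable rule. It may add further, unrestricted units, provided their number is $o(p_0)$ w.h.p.

### 3.2. Knowledge Transfer Algorithm

Fix $\varepsilon\in(0,1)$ and an integer $D\ge2$. For $d=1,\dots,D-1$ put
$$
h_d=\big(1+4\varepsilon-\beta\sqrt{d/D}\big)t,\qquad n_d=\frac{n}{Dh_d^2}.
$$
Let $s=\sum_dn_d$, $p=\lceil k/s\rceil$ and $\Lambda=\lceil L\rceil$. Define $b$ by $\bar\Phi(b)=\Lambda/p$, where $\bar\Phi$ is the standard normal tail. Then $b=(\beta+o(1))t$. Divide the errors into consecutive batches of sizes $kn_d/s+O(1)$.

**Algorithm 1 (one-pass knowledge transfer).**

1. **Initialization.** Draw $w_1,\dots,w_p$ independently and uniformly from the sphere of radius $D^{-1/2}$.
2. **Clustering.** At the start of batch $d$, freeze the directions $\theta_\alpha=w_\alpha/|w_\alpha|$. For each error $y$ in the batch:
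   * (a) List in increasing order its *candidates*, the indices $\alpha$ with $\langle\theta_\alpha,y\rangle\ge b$.
   * (b) Draw a mark $U$ uniformly from $\{1,\dots,\Lambda\}$. The error joins the candidates in positions $U,U+\Lambda,\dots$. If there are none, it goes to a reserve.
   * (c) For each cluster $\alpha$ joined, add $(h_d/n)(y-\langle\theta_\alpha,y\rangle\theta_\alpha)$ to $w_\alpha$.
3. **Construction of units.** Let $z_\alpha$ be the vector nearest to $w_\alpha$ with $\langle z_\alpha,y\rangle\ge(1+2\varepsilon)t$ on cluster $\alpha$ and $\langle z_\alpha,x\rangle\le(1+\varepsilon)t$ on $\mathcal M$. If there is none, take $z_\alpha=w_\alpha$. Return the units $\{\langle z_\alpha,\cdot\rangle\ge(1+2\varepsilon)t\}$. Separate the reserve, in consecutive groups of size $s_0$, by linear programming.

Clustering takes $kp$ inner products, and each unit takes one convex program. The algorithm is online: an error that joins several clusters is regarded as assigned to the first.

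**Theorem 2.** *For every $\eta>0$ there are $\varepsilon$ and $D$ such that Algorithm 1 succeeds w.h.p. with at most $(1+\eta)p_0/a_{\rm fast}$ units. It is stable with $T=L^{O(1)}$ and satisfies (S2). If $L=(\ln n)^{o(1)}$, it also satisfies (S1).*

*Proof of Theorem 2.* The ratio $s/s_*$ is a Riemann sum that tends to $a_{\rm fast}$ as $\varepsilon\to0$ and $D\to\infty$. Thus $p$ has the required size. Unless stated otherwise, the estimates below hold with overwhelming probability, and hence for all clusters at once.

*Step 1: one cluster.* Given the past and $y$, the probability of joining cluster $\alpha$ is $1\{\langle\theta_\alpha,y\rangle\ge b\}/\Lambda$. Given the past alone, $y$ therefore joins with probability exactly $1/p$. Conditionally on joining, its projection on $\theta_\alpha^\perp$ is standard Gaussian.

The cluster receives $\sigma_d=(1+o(1))n_d$ members in batch $d$. Given the past and $\sigma_d$, the total increment $\xi_d$ of $w_\alpha$ is $h_d\sqrt{\sigma_d}/n$ times a standard Gaussian vector in $\theta_\alpha^\perp$. Hence $|w_\alpha|^2=d/D+o(1)$ at the start of batch $d$, and $|w_\alpha|=1+o(1)$ at the end. By (3), $|w_\alpha|\le C$ at all intermediate times.

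*Step 2: different clusters.* We show, by induction over batches, that
$$
|\langle\theta_\alpha,\theta_{\alpha'}\rangle|\le CL^{-3}\qquad(\alpha\ne\alpha').
\tag{7}
$$
This holds initially. While it holds, a fresh Gaussian $y$ satisfies
$$
\mathbb P\big(\langle\theta_\alpha,y\rangle\ge b\ \big|\ \langle\theta_{\alpha'},y\rangle=x\big)=(1+o(1))\bar\Phi(b)\qquad(|x|\le L).
\tag{8}
$$
So both indices are candidates with probability $(1+o(1))\bar\Phi(b)^2$. Since $k\bar\Phi(b)^2\le ne^{-cL}$, the two clusters share at most $n/L^4$ members.

Let $f_i,f_i'$ be the increments of $w_\alpha,w_{\alpha'}$ caused by the $i$th error. Their inner product changes by
$$
\langle f_i,w_{\alpha'}\rangle+\langle f_i',w_\alpha\rangle+\langle f_i,f_i'\rangle.
$$
The last terms come from shared members and sum to $O(L^{-3})$. Each of the first two terms is centred Gaussian, given the past and the corresponding joining indicator, and their variances sum to $O(1/n)$. The exponential martingale inequality bounds their sums by $L^{-3}$. This proves (7).

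The number $N$ of candidates of a fresh error thus has mean $\Lambda$ and variance $o(\Lambda^2)$. The error goes to the reserve with probability $\mathbb E(1-N/\Lambda)_+=o(1)$. By Lemma 2(c), w.h.p. the reserve is separated with $o(p_0)$ units.

*Step 3: separation.* Fix a cluster $S$ with final vector $w$. For a member $y$ from batch $d$, define
$$
e_y=h_d-\sum_{d'\ge d}\langle\xi_{d'},y\rangle.
$$
The cluster was a candidate for $y$, so Step 1 gives $\langle w,y\rangle+e_y\ge(1+3\varepsilon)t$.

We claim that $|e|=o(\sqrt n)$. Let the rows of $X_d$ be the projected members from batch $d$. Their inner products with $\xi_d$ form the vector $(h_d/n)X_dX_d^{\mathsf T}\mathbf1$. This is within $o(\sqrt n)$ of $h_d\mathbf 1$, because $\|X_dX_d^{\mathsf T}/n-I\|=O(L^{-1/2})$. Each later increment has a projection of norm $O(L^{-1/2})$ on the span of the earlier members. As $\|Y_S\|=O(\sqrt n)$ by (3), the claim follows.

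Next, the least singular value of $Y_S$ is at least $c\sqrt n$. Indeed, project the members from batch $d$ orthogonally to the earlier members and to the initial vector. This gives a standard Gaussian matrix with least singular value at least $\sqrt n/2$. For coefficients $\lambda=(\lambda_d)$, grouped by batch, we obtain
$$
\tfrac12\sqrt n\,|\lambda_d|\le|Y_S^{\mathsf T}\lambda|+C\sqrt n\sum_{d'>d}|\lambda_{d'}|.
$$
Downward induction on $d$ gives the assertion.

Consequently $Y_Sv=e$ has a solution with $|v|=o(1)$. The unit vector $u=(w+v)/|w+v|$ satisfies $\langle u,y\rangle\ge(1+2\varepsilon)t$ on $S$. Clustering did not use $\mathcal M$, so Lemma 2(b) applies with $\rho=1/L$. The program defining $z_\alpha$ is therefore feasible, and $|z_\alpha-w_\alpha|=o(1)$.

*Step 4: stability.* Use $T$ consecutive blocks of nearly equal size, where $T$ is a large fixed power of $L$. Compare two runs that differ in one block. Suppose that at the start of a batch all the vectors $w_\alpha$ differ by at most $\delta$, where $1/T\le\delta\le L^{-5}$.

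Consider an error common to both runs. Outside an event of probability $2pe^{-L^2/2}$, the candidacy of $\alpha'$ can change only if $|\langle\theta_{\alpha'},y\rangle-b|\le C\delta L$. That condition has probability $O(\delta L^{5/2}/p)$. Membership in cluster $\alpha$ changes only if the candidacy of $\alpha$ changes, or if $\alpha$ is a candidate and another candidacy changes. By (8), this has probability $O(\delta L^4/p)$.

Including the resampled errors, the two versions of each cluster therefore differ in $O(\delta L^4s_*)$ members of this batch. By (3), the vectors $w_\alpha$ differ by at most $CL^2\sqrt\delta$ at the end of the batch. Start from $\delta=1/T$. If the power of $L$ defining $T$ is large enough, then $\delta\le L^{-5}$ throughout. Together with Step 3, this proves (6).

Finally, by Step 1, $w_\alpha$ is a martingale in the order of arrival, and its final value satisfies $\operatorname{Cov}(w_\alpha\mid\mathcal F_j)\preceq(2/n)I$. Also $\mathbb E|w_\alpha|^2\to1$, so $z_\alpha/|z_\alpha|-w_\alpha\to0$ in mean square. Doob's maximal inequality gives (S2). $\square$

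### 3.3. Limits of fast knowledge transfer

**Theorem 3.** *Fix $\eta>0$. The probability that an online method succeeds with at most $(1-\eta)p_0/a_{\rm fast}$ clusters tends to zero.*

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1-\beta)$ and follow the first $\lceil p_0\rceil$ clusters opened. For each, let $w$ be the shortest vector with $\langle w,y\rangle\ge1$ on its current members, and put $q=t^2|w|^2$. Set $w=0$ if no such vector exists. If the method succeeds, Lemma 2(a) shows that the vector always exists, and that $q$ increases from $0$ to at most $1+o(1)$.

Call an arriving error *ordinary* if $|y|^2\le(1+\varepsilon)n$ and $\langle w,y\rangle\le(\beta+\varepsilon)t|w|$ for all these clusters. Since $p_0e^{-(\beta+\varepsilon)^2L}\to0$, w.h.p. all but $o(k)$ errors are ordinary.

Suppose an ordinary error changes $w$ to $w'$. The vector $w$ is the projection of the origin on a convex set containing $w'$. Hence
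$$
|w'|^2-|w|^2\ge|w'-w|^2\ge\frac{\big(1-(\beta+\varepsilon)\sqrt q\big)^2}{(1+\varepsilon)n}.
$$
The convex function $\Psi(q)=\int_0^q(1-(\beta+\varepsilon)\sqrt x)^{-2}dx$ thus increases by at least $1/((1+\varepsilon)s_*)$. Each cluster has at most $(1+\varepsilon)\Psi(1+o(1))s_*$ ordinary members. Let $\varepsilon\to0$. $\square$

A stable method has no order of arrival to exploit. The next lemma creates one: after a little side information is supplied, the output is revealed in small, unpredictable steps. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 3.** *For a stable rule $\theta$ there is $R\le n^{o(1)}$ with the following property. Let $Z=R\theta+\sqrt R\,g$, with $g\sim\gamma$ independent. Put $\mathcal G_j=\sigma(\mathcal F_j,Z)$ and $m_j=\mathbb E[\theta\mid\mathcal G_j]$. Then, in probability,*
$$
\max_j\|\operatorname{Cov}(\theta\mid\mathcal G_j)\|\to0,\qquad \max_j|m_j-m_{j-1}|\to0.
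\tag{9}
$$
*Under (S2) one can take $R=0$.*

*Proof of Lemma 3.* For variables indexed by $j$, write $\xi_j\approx\zeta_j$ if $\sum_j\mathbb P(|\xi_j-\zeta_j|>\varepsilon)\to0$ for every $\varepsilon>0$. By Markov's inequality, conditional expectations preserve this relation for uniformly bounded variables.

Under (S2), $m_j-m_{j-1}=\mathbb E[\theta-\theta^{(j)}\mid\mathcal F_j]\approx0$, as required. Now assume (S1).

Let $Z_r=r\theta+B_r$, where $B$ is an independent Brownian motion. For a $\sigma$-field $\mathcal H$ that, jointly with $\theta$, is independent of $B$, put $m(\mathcal H,r)=\mathbb E[\theta\mid\mathcal H,Z_r]$. This is a martingale in $r$. We use two standard identities [13, 14, 18]:
$$
\frac d{dr}I(\theta;Z_r\mid\mathcal H)=\tfrac12\mathbb E|\theta-m(\mathcal H,r)|^2,\qquad
\frac d{dr}\mathbb E|m(\mathcal H,r)|^2=\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal H,Z_r)\|_F^2.
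\tag{10}
$$

Put $\Gamma=\ln n$. The increasing function $\sum_j\mathbb E|m(\mathcal F_j,r)|^2$ is bounded by $T+1$. It therefore increases by $o(1)$ on some interval $[R_0,\Gamma^2R_0]$ with $R_0=\Gamma^{2i}$ and $1\le i\le\Gamma^{3/4}$. By (10) and Cauchy–Schwarz, some $R\in[R_0,2R_0]$ satisfies
$$
\sum_j\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal F_j,Z_R)\|\le\frac{T+1}{\sqrt{R_0}}\to0.
\tag{11}
$$
Take $Z=Z_R$. Then $R=n^{o(1)}$, and the first part of (9) holds. Moreover, $m(\mathcal F_j,r_j)\approx m_j$ for any numbers $r_j\in[R,\Gamma R]$.

Now resample block $j$, and construct $\theta',Z',m'_j,m'_{j-1}$ from the new sample, using independent noise in $Z'$. Let $\mathcal H$ be generated by $\mathcal F_{j-1}$, the new block and $Z'$. The new block is independent of the original data, and $Z'$ carries at most $R/2$ nats. Thus $I(\theta;\mathcal H\mid\mathcal F_{j-1})\le R/2$. By the chain rule and data processing,
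$$
I(\theta;Z_r\mid\mathcal F_{j-1})-I(\theta;Z_r\mid\mathcal H)=I(\mathcal H;Z_r\mid\mathcal F_{j-1})\le R/2.
$$
The first identity in (10) turns this into
$$
\int_0^{\Gamma R}\mathbb E|m(\mathcal H,r)-m(\mathcal F_{j-1},r)|^2\,dr\le R.
$$
Choose $r\in[R,\Gamma R]$ at which the integrand is at most $1/(\Gamma-1)$. Since $T/\Gamma\to0$, we have $m(\mathcal H,r)\approx m_{j-1}$.

By (6) and (11), $\langle\theta,m_j'\rangle\approx\langle\theta',m_j'\rangle\approx|m_j'|^2$. Conditioning on $(\mathcal H,Z_r)$ gives $\langle m_{j-1},m_j'\rangle\approx|m_j'|^2$. Directly from (11), we also have $\langle m_j-m_{j-1},m_{j-1}\rangle\approx0$. These two relations read
$$
|m_{j-1}-m_j'|^2\approx|m_{j-1}|^2-|m_j'|^2,\qquad
|m_j-m_{j-1}|^2\approx|m_j|^2-|m_{j-1}|^2.
$$
By symmetry they also hold with primed and unprimed variables exchanged. The four right-hand sides sum to zero. Hence $m_j\approx m_{j-1}$. $\square$

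**Theorem 4.** *Fix $\eta>0$. For every stable rule $\theta$, w.h.p.*
$$
\#\{y\in\mathcal Y:\langle\theta,y\rangle\ge t_-\}\le(a_{\rm fast}+\eta)s_*.
\tag{12}
$$
*Consequently, a stable method with $p\le(1-\eta)p_0/a_{\rm fast}$ succeeds with probability tending to zero.*

*Proof of Theorem 4.* Fix $0<\varepsilon<(1-\beta)/4$ and an integer $D\ge1000/\varepsilon^4$. Below, $o(1)$ denotes convergence in probability. We use the notation of Lemma 3, with $R=0$ under (S2).

*Step 1: stages.* Put $j_0=0$, $j_D=T$, and $j_l=\min\{j:|m_j|^2\ge l/D\}$ for $0<l<D$. Write
$$
\mathcal A_l=\mathcal G_{j_l},\qquad \mu_l=m_{j_l},\qquad \Delta_l=\mu_l-\mu_{l-1}.
$$
Thus $\mu_D=\theta$. Given $\mathcal A_{l-1}$, the vector $\Delta_l$ is centred, and by (9) its covariance has norm $o(1)$. Hence
$$
\langle\Delta_l,v\rangle=o(1)\,|v|\quad\text{for every $\mathcal A_{l-1}$-measurable }v.
\tag{13}
$$
If $j_l>j_{l-1}$, then $(l-1)/D\le|\mu_{l-1}|^2\le l/D$, and (9) gives $|\mu_l|^2\le l/D+o(1)$. Otherwise $\Delta_l=0$. In either case, by (13),
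$$
|\Delta_l|^2\le1/D+o(1).
\tag{14}
$$
Call an error *revealed* at stage $l$ if it lies in the first $j_l$ blocks.

*Step 2: conditional copies.* Fix $K$ and draw $K$ conditionally independent copies of the unrevealed errors, given $\mathcal A_l$. We claim that an event has probability $o(1)$ if, for every value of $j_l$, it would have probability at most $e^{-cn}$ with fresh Gaussian samples in place of the copies.

To see this, fix $j$ and take the copies conditionally on $\mathcal G_j$. The relative entropy between the two experiments is at most $KI(\theta;Z\mid\mathcal F_j)\le KR/2$. By data processing, the event has probability at most $(KR/2+\ln2)/(cn)$. Under (S1), the sum over $j$ tends to zero. Under (S2), the two experiments coincide, and the sum is at most $(k+1)e^{-cn}$.

*Step 3: high errors.* Call $y$ *high* at stage $l$ if $\langle\mu_l,y\rangle>(\beta+\varepsilon)t|\mu_l|$. Call it *exceptional* if it is high but unrevealed at some stage.

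Among $k$ fresh points, the number of high ones is binomial with mean at most $ne^{-cL}$. It exceeds $\varepsilon s_*/D$ with probability at most $e^{-cn}$. By Step 2, w.h.p. there are at most $\varepsilon s_*$ exceptional errors.

Let $A_l$ consist of the errors that are both revealed and high at some stage up to $l$. It is $\mathcal A_l$-measurable, and $A_0=\varnothing$. Put $N_l=\{y\in\mathcal Y:\langle\Delta_l,y\rangle\ge\varepsilon t\}$. By (4) and (14), w.h.p.
$$
|A_l|\le\frac{17D}{\varepsilon^2}s_*,\qquad |N_l|\le\frac{136}{\varepsilon^2D}s_*.
\tag{15}
$$

*Step 4: the budget of one stage.* We claim that w.h.p.
$$
\sum_{y\in A_{l-1}\cup N_l}\langle\Delta_l,y\rangle^2\le(1+\varepsilon)^2\frac nD.
\tag{16}
$$
Suppose that, along a subsequence, this fails with probability at least $\delta>0$. Take $K$ copies given $\mathcal A_{l-1}$. By Jensen's inequality, it fails in all of them with probability at least $\delta^K$.

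By (9), the $K$ copies of $\Delta_l$ have mutual inner products $o(1)$. By (14), they form a matrix $V$ with $\|V\|\le D^{-1/2}+o(1)$. Let $B$ be the union of the *common* set $A_{l-1}$ and the $K$ copies of $N_l$. Step 2 allows us to apply (3) to the pooled sample. Together with (15), this gives
$$
1+\varepsilon\le\sqrt{\frac{D}{Kn}}\,\|Y_BV\|_F\le1+\frac3{\sqrt K}+\sqrt{\frac{17D}{\varepsilon^2K}+\frac{136}{\varepsilon^2D}}+o(1).
$$
Since $D\ge1000/\varepsilon^4$, this is false for a sufficiently large fixed $K$. The claim follows.

*Step 5: adding the budgets.* Define $f^l\in\mathbb R^{k}$, indexed by the errors, by
$$
f^l_y=\langle\Delta_l,y\rangle\quad\text{for }y\in A_{l-1}\cup(A_l\cap N_l),
$$
and $f^l_y=0$ otherwise. This vector is $\mathcal A_l$-measurable and supported on $A_l$. For $l'<l$,
$$
\langle f^l,f^{l'}\rangle=\Big\langle\Delta_l,\sum_yf^{l'}_yy\Big\rangle.
$$
The sum is $\mathcal A_{l-1}$-measurable. By (3), (15) and (16), its norm is $O(n)$. So (13) gives $\langle f^l,f^{l'}\rangle=o(n)$, and for $0\le J<D$,
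$$
\Big|\sum_{l>J}f^l\Big|^2\le(1+\varepsilon)^2\frac{D-J}{D}\,n+o(n).
\tag{17}
$$

Every error counted in (12) belongs to $A_D$. Let $u_l$ be the number of these errors that are not exceptional and lie in $A_l\setminus A_{l-1}$. Such an error is not high at stage $l-1$. Its existence also implies $j_l>j_{l-1}$, so $|\mu_{l-1}|^2\le l/D$. It therefore satisfies
$$
\sum_{l'\ge l}f_y^{l'}\ge\langle\theta-\mu_{l-1},y\rangle-\varepsilon t\ge g_lt,
\qquad g_l:=1-3\varepsilon-\beta\sqrt{l/D}>0,
$$
while $f_y^{l'}=0$ for $l'<l$. Now (17) yields
$$
\sum_{l>J}u_lg_l^2\le\Big((1+\varepsilon)^2\frac{D-J}D+o(1)\Big)s_*.
$$
The numbers $g_l^{-2}$ increase with $l$. Summation by parts gives
$$
\sum_lu_l\le\Big(\frac{(1+\varepsilon)^2}{D}\sum_{l=1}^Dg_l^{-2}+o(1)\Big)s_*.
$$
Add the exceptional errors and let $\varepsilon\to0$, so that $D\to\infty$. The Riemann sum tends to $a_{\rm fast}$, which proves (12).

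Finally, consider a stable method. By Lemma 2(a) and (4), w.h.p. every unit avoiding $\mathcal M$ covers $O(s_*)$ errors. By (12), all but $o(p)$ of the stable units that avoid $\mathcal M$ cover at most $(a_{\rm fast}+o(1))s_*$ errors. So at most $(1-\eta+o(1))k$ errors are covered by units avoiding $\mathcal M$. $\square$

## 4. Example

We first check that Theorems 1–4 leave a gap for every $\tau$.

**Proposition 1.** *For all $\tau\in(0,1)$, $\ 1<a_{\rm fast}<a_{\rm opt}$.*

*Proof of Proposition 1.* Write $a=a_{\rm fast}$ and $u=1/(1-\beta)$. Then
$$
a=\frac2{\beta^2}\Big(\frac\beta{1-\beta}+\ln(1-\beta)\Big)=\sum_{i\ge0}\frac{2(i+1)}{i+2}\beta^i>u>1,
$$
and $da/d\beta=2(u^2-a)/\beta$. The function $F(\beta)=1+\ln a-(1-\beta^2)a$ vanishes at zero and satisfies
$$
F'(\beta)=\frac{2(a-u)^2}{\beta a}>0.
$$
Hence $(1+\ln a)/a>1-\tau$, that is, $a<a_{\rm opt}$. $\square$

| $\tau$ | clusters fixed in advance | $a_{\rm fast}$ | $a_{\rm opt}$ |
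|---|---|---|---|
| 0.25 | 1 | 2.45 | 2.61 |
| 0.5 | 1 | 4.75 | 5.36 |
| 0.9 | 1 | 34.5 | 48.9 |

Suppose a student makes $k=n^2$ errors and gives $M=n^3$ correct responses, so that $\tau=1/2$. Clusters fixed in advance require about $4n\ln n$ functionals. The best online or stable method requires about $0.843\,n\ln n$, whereas about $0.747\,n\ln n$ suffice in principle. These are limiting values, and convergence may be slow.

As $\tau\to0$,
$$
a_{\rm fast}=1+\tfrac43\sqrt\tau+O(\tau),\qquad a_{\rm opt}=1+\sqrt{2\tau}+O(\tau).
$$
The same constants $4/3$ and $\sqrt2$ occur for large submatrices [8]. As $\tau\to1$,
$$
a_{\rm fast}\sim\frac4{1-\tau},\qquad \frac{a_{\rm opt}}{a_{\rm fast}}\sim\frac14\ln\frac1{1-\tau}\to\infty.
$$

## 5. Conclusion

For Gaussian data with rare errors, single-functional knowledge transfer has two sharp costs: $p_0/a_{\rm opt}$ in principle, and $p_0/a_{\rm fast}$ for online or stable methods. Clustering helps even when the errors have no cluster structure of their own. One pass through the errors captures the whole gain available to stable methods, so further iterations cannot improve the leading term while stability is retained.

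The proofs assume that errors and correct responses are independent samples from one Gaussian distribution. We leave open the extension to other distributions, and whether some unstable polynomial-time algorithm can exceed $a_{\rm fast}$.
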